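# Tight Width and Recovery Bounds for Euclidean-Norm-Induced Schatten-p Regularization of Low-Rank Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor Schatten-$p$ quasi-norm is used as a proxy for CP rank. In practice it is minimized by penalizing the Euclidean norms of the factors of a CP model with $k$ components. In this paper, we determine how good this proxy is in the worst case. For every order $d\ge3$ and every $0<p<1$, we construct an explicit tensor of rank at most $r$ whose only optimal decomposition has $\Omega(r^{d-1})$ terms, and we prove that no optimal decomposition of a rank-$r$ tensor has more than $\frac{2-p}{2-2p}r^{d-1}$ terms. At $p=1$ the necessary number of terms jumps to $\Theta(r^d)$. We then derive the statistical consequences for $p<1$ and side length $n$. Recovering all rank-$r$ tensors by Schatten-$p$ minimization takes $\Theta(r^{d-1}n)$ linear measurements, and the lower bound also holds for completing one incoherent tensor. At noise level $\sigma$, the worst-case squared denoising error under the best tuning is $\Theta(\sigma^2n\min\{k,r^{d-1}\})$. Thus no fixed $p$ in $(0,1)$, however small, attains the parameter count $rn$.

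## 1 Introduction

Low-rank tensor completion (LRTC) and tensor robust principal component analysis (TRPCA) estimate a tensor of small CP rank from partial or corrupted entries. Since the rank is unknown, it is common to fit a CP model with too many components and let a penalty remove the surplus. Bazerque et al. (2013) related squared Frobenius penalties on the factors to an $\ell_{2/3}$ penalty on the CP weights. Fan et al. (2023) extended this to a family of Euclidean norm regularizers (ENR) that represent the tensor Schatten-$p$ quasi-norm for every $0<p\le1$ and every order. Their formulation has since been used in other models (Cheng et al., 2025).

The representation is exact when the number $k$ of components, which we call the *width*, is unrestricted. The algorithms of Fan et al. fix a width $k\ge r$, where $r$ is the rank, and their synthetic experiments use $k=2r$. For matrices, $k=r$ suffices. For tensors it does not, because border rank can be smaller than rank (de Silva & Lim, 2008). In the other direction, restricting to the Tucker core (Jiang et al., 2016) and applying Carathéodory's argument (Friedland & Lim, 2018) shows that $k=r^d$ suffices. For $p=1$, the least sufficient width is the nuclear rank, studied by Friedland & Lim (2018) and Bruzda et al. (2019). We know of no published result that determines its worst-case growth in $r$, for any $p$.

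A second question is what a small $p$ buys statistically. For orthogonal tensors, the TRPCA bound of Fan et al. (2023, Theorem 7) has a noise term of order $(\sigma^2n)^{1-p/2}\|\mathcal X^*\|_{S_p}^p$, which tends to $\sigma^2rn$ as $p\to0$. For the counting penalty $p=0$, Chen et al. (2026) obtain a complexity term of order $rn+k$, up to logarithms, in a bounded and discretized model. In contrast, the completion guarantees for nuclear norms contain a term $r^{d-1}n$ (Yuan & Zhang, 2016; 2017). One might hope that a small positive $p$ reduces this term to $rn$.

In this paper, we answer both questions. We make two contributions.

- We show that the worst-case width is $\Theta(r^{d-1})$ for every $0<p<1$ and $\Theta(r^d)$ for $p=1$.
- We show that, for every $0<p<1$, the worst-case number of measurements and the worst-case denoising error are both governed by $r^{d-1}n$. The denoising bounds match at every width, and the lower bound holds for every tuning. The upper bounds assume nothing about the tensor except its rank.

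## 2 The Width of Euclidean Norm Regularization

Throughout, $d\ge3$, tensors belong to $\mathbb R^{n^{\otimes d}}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants that depend only on $d$ and $p$ and may change from line to line.

**Definition 1.** A *decomposition* of $\mathcal X$ is a finite list of tensors $\mathcal V_i$ of rank at most one that sum to $\mathcal X$. Its *cost* is $\sum_i\|\mathcal V_i\|^p$. Let $R_k(\mathcal X)$ be the least cost with at most $k$ terms, and $+\infty$ if $\operatorname{rank}(\mathcal X)>k$. Set
$$\|\mathcal X\|_{S_p}^p=R_\infty(\mathcal X)=\inf_kR_k(\mathcal X),\qquad \|\mathcal X\|_*=\|\mathcal X\|_{S_1}.$$
A decomposition is *optimal* if its cost is $\|\mathcal X\|_{S_p}^p$.

Every symmetric or asymmetric regularizer of Fan et al. has the form $\sum_{i\le k}\sum_{j\le d}\alpha_j\|x_i^{(j)}\|^{q_j}$ with $\sum_j1/q_j=1/p$. By the weighted AM–GM inequality, its minimum over the width-$k$ factorizations of $\mathcal X$ is a constant multiple of $R_k(\mathcal X)$. Our results therefore cover all of these regularizers.

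**Definition 2.** Let $k_{d,p}(r)$ be the least $k$ such that $R_k(\mathcal X)=\|\mathcal X\|_{S_p}^p$ for all $n$ and all $\mathcal X$ of rank at most $r$.

**Theorem 1 (Width).**

(a) If $0<p<1$, then
$$\left\lfloor\frac r{(d+1)^3}\right\rfloor^{d-1}\le k_{d,p}(r)\le\frac{2-p}{2-2p}\,r^{d-1}.$$
The upper bound holds for the number of nonzero terms of every optimal decomposition.

(b) If $p=1$, then $c\,r^d\le k_{d,1}(r)\le r^d$.

Every $r\times\cdots\times r$ tensor has rank at most $r^{d-1}$. Part (b) thus shows that the nuclear rank can exceed the maximal rank of the format by a factor of order $r$. Table 1 lists the bounds for the third-order regularizers tabulated by Fan et al.

*Table 1: Widths for $d=3$. Each is optimal up to a constant factor.*

| $p$ | $1$ | $2/3$ | $1/2$ | $3/7$ | $2/5$ | $1/3$ |
|---|---|---|---|---|---|---|
| Sufficient width | $r^3$ | $2r^2$ | $3r^2/2$ | $11r^2/8$ | $4r^2/3$ | $5r^2/4$ |

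All our lower bounds for $p<1$ come from one family. Fix an integer $s\ge1$ with $2s\le n$, and put $N=s^{d-1}$. For $0\le t<N$, define digits $t_1,\dots,t_d\in\{0,\dots,s-1\}$ by
$$t=t_1+t_2s+\dots+t_{d-1}s^{d-2},\qquad t_1+\dots+t_d\equiv0\pmod s.$$
Let $\phi_t=(\cos t,\sin t)$, and let $Q_1,\dots,Q_d:\mathbb R^s\otimes\mathbb R^2\to\mathbb R^n$ be linear isometries. Define
$$u_t^{(j)}=Q_j(e_{t_j}\otimes\phi_t),\qquad \mathcal U_t=u_t^{(1)}\circ\dots\circ u_t^{(d)},\qquad \mathcal X_\epsilon=\sum_{t=0}^{N-1}\epsilon^t\,\mathcal U_t.\tag{1}$$

**Theorem 2 (Hard Tensor).** For every $\epsilon>0$, $\operatorname{rank}(\mathcal X_\epsilon)\le(d+1)^3s$. For $0<p<1$ and all sufficiently small $\epsilon$, the $s^{d-1}$ terms in (1) form the only optimal decomposition of $\mathcal X_\epsilon$, up to order and zero terms.

The rank is small because $\epsilon^t$ and $e^{\mathrm it}$ factor over the digits of $t$, so $\mathcal X_\epsilon$ is a short sum of convolution tensors. The vectors $\phi_t$ make the tangent spaces at the $\mathcal U_t$ linearly independent. This prevents a small term from being absorbed by perturbing the larger ones.

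## 3 Low-Rank Tensor Completion with ENR

### 3.1 The recovery problem

For a linear map $\mathcal A:\mathbb R^{n^{\otimes d}}\to\mathbb R^m$, consider
$$\operatorname*{minimize}_{\mathcal X}\ \|\mathcal X\|_{S_p}\quad\text{subject to}\quad\mathcal A(\mathcal X)=\mathcal A(\mathcal X^*).\tag{2}$$
Noiseless LRTC is the case $\mathcal A=\mathcal P_\Omega$, the restriction to a set $\Omega$ of entries. The *mode subspaces* of a tensor are the spans of its fibers in each mode. A subspace of $\mathbb R^n$ with orthogonal projection $P$ has *coherence* $n\max_i\|Pe_i\|^2/\operatorname{rank}P$.

### 3.2 Number of measurements

**Theorem 3.** Let $0<p<1$, $n\ge r\ge2(d+1)^3$, and $N=\lfloor r/(d+1)^3\rfloor^{d-1}$.

(a) There is a tensor $\mathcal X^*$ of rank at most $r$, with mode subspaces of coherence at most $3$, that has the following property. For every $\Omega$ with $|\Omega|<Nn$, some $\mathcal X$ agrees with $\mathcal X^*$ on $\Omega$ and satisfies $R_N(\mathcal X)<\|\mathcal X^*\|_{S_p}^p$.

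(b) For every $\mathcal A$ with $m<Nn$, some $\mathcal X^*$ of rank at most $r$ is not a solution of (2).

(c) Let $\mathcal A$ have independent standard Gaussian entries and $m\ge Cr^{d-1}n$. With probability at least $1-e^{-n}$, every $\mathcal X^*$ of rank at most $r$ is the unique solution of (2).

Part (a) also applies to penalized LRTC-ENR on noiseless data. For any width $k\ge N$ and penalty $\lambda>0$, a global minimizer satisfies $\|\hat{\mathcal X}\|_{S_p}^p\le R_N(\mathcal X)$. It therefore stays a fixed positive distance from $\mathcal X^*$.

When $r$ is proportional to $n$, completion needs a constant fraction of all $n^d$ entries, although $O(n^2)$ parameters describe the tensor. When $r=2(d+1)^3$, it needs $2^{d-1}n$ entries for $O(d^4n)$ parameters.

## 4 Tensor Robust PCA with ENR

### 4.1 The estimators

We observe
$$\mathcal D=\mathcal X^*+\sigma\mathcal G+\mathcal E^*,$$
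where $\mathcal G$ has independent standard Gaussian entries and $\mathcal E^*$ holds the outliers. The next definition treats all tunings at once.

**Definition 3.** A tensor $\hat{\mathcal X}$ with $R_k(\hat{\mathcal X})<\infty$ is a *width-$k$ solution for $\mathcal D$* if it minimizes $\|\mathcal D-\mathcal X\|$ subject to $R_k(\mathcal X)\le R_k(\hat{\mathcal X})$.

Every global minimizer of least squares with a penalty or constraint on $R_k$ is a width-$k$ solution. This remains true if the tuning parameter is chosen with knowledge of $\mathcal X^*$ and $\mathcal G$. If $(\hat{\mathcal X},\hat{\mathcal E})$ solves Schatten-$p$ TRPCA, with any penalty or constraint on $\mathcal E$, then $\hat{\mathcal X}$ is a width-$\infty$ solution for $\mathcal D-\hat{\mathcal E}$.

### 4.2 Recovery error bounds

**Theorem 4.** Let $0<p<1$, $n\ge r\ge2(d+1)^3$, and $r\le k\le\infty$. In (a) and (b), let $\mathcal E^*=0$.

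(a) With probability at least $1-e^{-n}$, the following holds for all $\sigma>0$ and all $\mathcal X^*$ of rank at most $r$. Every minimizer of $\|\mathcal D-\mathcal X\|$ subject to $R_k(\mathcal X)\le R_k(\mathcal X^*)$ satisfies
$$\|\hat{\mathcal X}-\mathcal X^*\|^2\le C\sigma^2n\min\{k,r^{d-1}\}.$$

(b) There is an $\mathcal X^*$ of rank at most $r$ such that, with probability at least $1-3e^{-cn}$,
$$\liminf_{\sigma\to0}\ \inf_{\hat{\mathcal X}}\ \frac{\|\hat{\mathcal X}-\mathcal X^*\|^2}{\sigma^2}\ge c\,n\min\{k,r^{d-1}\},$$
where the infimum is over all width-$k$ solutions for $\mathcal D$.

(c) For $k=\infty$, the same $\mathcal X^*$, and any $\mathcal E^*$, on the same event,
$$\liminf_{\sigma\to0}\ \inf_{(\hat{\mathcal X},\hat{\mathcal E})}\ \frac{\|\hat{\mathcal X}-\mathcal X^*\|^2+\|\hat{\mathcal E}-\mathcal E^*\|^2}{\sigma^2}\ge c\,nr^{d-1},$$
where the infimum is over all pairs in which $\hat{\mathcal X}$ is a width-$\infty$ solution for $\mathcal D-\hat{\mathcal E}$.

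An unregularized fit of width $k$ that fits the data as well as $\mathcal X^*$ already has error $O(\sigma^2kn)$. In the worst case, then, the regularizer gains only a constant factor until $k$ is of order $r^{d-1}$. It can also return a tensor whose rank is far above $r$.

**Corollary 1.** Take $k=\infty$ and the tensor $\mathcal X^*$ of Theorem 4(b). With probability at least $1-3e^{-cn}$, for all sufficiently small $\sigma$, the estimator of Theorem 4(a) has CP rank at least $cr^{d-1}-r$.

## 5 Conclusion

For every fixed $0<p<1$, Schatten-$p$ regularization can treat a rank-$r$ tensor as if it had rank of order $r^{d-1}$, and our upper bounds show that this is the worst that can happen. At $p=1$ the necessary width is larger by another factor of $r$.

These are worst-case statements about global minimizers. The tensor (1) has geometrically decaying weights, the error lower bound concerns small noise, and the failure in Theorem 3 may be small in Frobenius norm. The results do not conflict with the error bounds of Fan et al., which are stated in terms of norms. They limit what can be proved from the rank alone. It remains open whether the same exponent occurs at a polynomial signal-to-noise ratio. We also have no upper bound for sampled entries that matches Theorem 3(a).

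## A Proof of the theorems

The lemmas stated here are proved in Appendix B. The first two are standard.

**Lemma 1.** Let $P_j$ be the orthogonal projection onto the $j$-th mode subspace of $\mathcal X$, and let $P=P_1\otimes\dots\otimes P_d$. For $0<p\le1$, there is an optimal decomposition with at most $\operatorname{rank}P$ terms. Every term of every optimal decomposition is fixed by $P$.

Note that $\operatorname{rank}P_j\le\min\{n,\operatorname{rank}\mathcal X\}$, so $R_k=R_\infty$ for $k\ge n^d$. Also, $R_\infty$ is subadditive and $R_\infty(\mathcal X)\le n^d\|\mathcal X\|^p$, so $R_\infty$ is continuous.

**Lemma 2.** The real part of a complex rank-one tensor has real rank at most $d+1$.

### A.1 Proof of Theorem 1(a)

The lower bound follows from Theorem 2. For the upper bound we combine the quadratic majorization of iteratively reweighted least squares with leverage scores.

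Consider any sum $\sum_{i=1}^ka_i\circ x_i$ in which $w_i=\|x_i\|>0$ and the $a_i$ are unit rank-one tensors of order $d-1$ spanning at most $K$ dimensions. Put
$$b_i=w_i^{1-p/2}a_i,\qquad y_i=w_i^{p/2-1}x_i.$$
Then $a_i\circ x_i=b_i\circ y_i$ and $\|y_i\|^2=w_i^p$. For every vector $y$, weighted AM–GM gives
$$\|b_i\circ y\|^p=(w_i^p)^{1-p/2}\|y\|^p\le\left(1-\tfrac p2\right)w_i^p+\tfrac p2\|y\|^2.\tag{3}$$
Let $\Pi$ be the orthogonal projection on $\mathbb R^k$ with kernel $\{v:\sum_iv_ib_i=0\}$. Its trace is at most $K$.

By Lemma 1, this setup applies with $K=r^{d-1}$ to the nonzero terms of an optimal decomposition of a tensor of rank at most $r$. Let $S=\sum_iw_i^p$. We may assume $k>K$. Choose $h$ with $\Pi_{hh}\le K/k$, and put
$$\mu=1-\Pi_{hh}>0,\qquad v=(I-\Pi)e_h/\mu.$$
Then $v_h=1$, $\|v\|^2=1/\mu$, and $\sum_iv_ib_i=0$.

For every $z\in\mathbb R^n$, the terms $b_i\circ(y_i+v_iz)$ decompose the same tensor. The gradient of their cost at $z=0$ is $p\sum_iv_iy_i$, and it vanishes by optimality. Hence
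$$\sum_i\|y_i-v_iy_h\|^2=S+w_h^p/\mu.$$
At $z=-y_h$, term $h$ is zero. Applying (3) to the other terms and using optimality again,
$$S\le\left(1-\tfrac p2\right)(S-w_h^p)+\tfrac p2\left(S+w_h^p/\mu\right).$$
Thus $\mu\le p/(2-p)$, and $K/k\ge1-\mu\ge(2-2p)/(2-p)$. ∎

### A.2 Proof of Theorem 1(b)

The upper bound is Lemma 1. For the lower bound we use a dual certificate, as in Friedland & Lim (2018, Lemma 4.1). Its auxiliary variables follow an idea of Nesterov (2003).

**The certificate.** Fix an integer $s\ge1$. Let $L=d(d-1)$, $m=Ls$, and $A=\{\pm m^{-1/2}\}^m$. Let $M$ be the complex span of $\{a^{\circ(d-1)}:a\in A\}$, and let $P_M$ be the orthogonal projection onto it. Each mode is the space $\mathbb C^m\oplus(\mathbb C^m)^{\otimes(d-1)}$, viewed as a real Euclidean space. For $u_j=(x_j,y_j)$, define the real multilinear form
$$F(u_1,\dots,u_d)=\operatorname{Re}\sum_{j=1}^d(P_My_j)\cdot x_{-j}.$$
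Here $x_{-j}$ is the outer product of the $x_i$ with $i\ne j$, and the dot is bilinear.

Put $\alpha=\sqrt{1-1/d}$, $\beta=\sqrt{1/d}$, and $\gamma=d\alpha^{d-1}\beta$. For unit vectors $u_j$,
$$F(u_1,\dots,u_d)\le\sum_j\|y_j\|\prod_{i\ne j}\|x_i\|\le\gamma.\tag{4}$$
The second inequality is the known computation for the W state (Wei & Goldbart, 2003). We prove it because we need its equality case.

If some $x_j=0$, the middle expression is at most $1$, whereas $\gamma^2>d/e>1$. Otherwise it equals $T/\prod_j(1+\tau_j^2)^{1/2}$, where $\tau_j=\|y_j\|/\|x_j\|$ and $T=\sum_j\tau_j$. A maximizer also maximizes this function over $\mathbb R^d$, so $\tau_j(T-\tau_j)=1$ for all $j$. Two distinct values $\tau_i,\tau_j$ would sum to $T$. The remaining values would then vanish, contradicting these equations since $d\ge3$. Hence the maximum is $\gamma$, and it is attained only when all $\|y_j\|=\beta$.

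Suppose now that $F=\gamma$. Then each $y_j$ lies in $M$ and is a nonzero multiple of $\overline{x_{-j}}$, so $x_{-j}\in M$. Elements of $M$ are symmetric, so all the $x_i$ are parallel to one vector $x$. The entry of an element of $M$ at $(h,h,i_3,\dots,i_{d-1})$ does not depend on $h$, so $x(h)^2$ is constant in $h$. Thus, for a single $a\in A$,
$$u_1,\dots,u_d\in V_a:=\mathbb Ca\oplus\mathbb Ca^{\circ(d-1)}.\tag{5}$$
Conversely, take $a\in A$ and unit complex numbers $z_1,\dots,z_d$, and let $\zeta=\prod_jz_j$. Then $F=\gamma$ at
$$u_j=z_j\left(\alpha a,\ \beta\bar\zeta a^{\circ(d-1)}\right).\tag{6}$$

**The tensor.** Choose $\xi_1,\dots,\xi_L\in\mathbb R^m$ of norm at most one, with disjoint supports of size $s$, whose nonzero entries are algebraically independent over $\mathbb Q$. Put $g(a)=\prod_b(\xi_b\cdot a)$. With $a,z_1,\dots,z_d$ independent and uniform in (6), define the real tensor
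$$\mathcal X=\mathbb E\left[\left(1+g(a)\operatorname{Re}\zeta^{d-1}\right)u_1\circ\dots\circ u_d\right].$$
The weight is nonnegative with mean one. Viewing $F$ as a linear functional on tensors, we get $F(\mathcal X)=\gamma$ and $\|\mathcal X\|_*\le1$. By (4), every nonzero term of an optimal decomposition attains $\gamma$ after normalization.

By (5), each such term lies in some $V_a^{\otimes d}$, which has a real basis of $4^d$ tensors with integer entries. So if an optimal decomposition has $k$ terms, the entries of $\mathcal X$ span a $\mathbb Q$-vector space of dimension at most $4^dk$.

**Its rank and entries.** Evaluate $\mathcal X$ on arbitrary vectors $v_j=(x_j,y_j)$. We have $\langle u_j,v_j\rangle=\operatorname{Re}(\bar z_jf_j)$, where
$$f_j=\alpha\,a\cdot x_j+\beta\zeta\,a^{\circ(d-1)}\cdot y_j.$$
Expand the product of these real parts into $2^d$ terms. For $|\omega|=1$, the substitution $(z_i,z_j)\mapsto(\omega z_i,\bar\omega z_j)$ preserves both $\zeta$ and the distribution. Therefore every term that conjugates some but not all of the factors has weighted mean zero. What remains is $2^{1-d}\operatorname{Re}(\bar\zeta\prod_jf_j)$.

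Write $\prod_jf_j=\sum_{h=0}^dB_h\zeta^h$. Averaging over $\zeta$, and using $d\ge3$,
$$\langle\mathcal X,v_1\circ\dots\circ v_d\rangle=2^{1-d}\operatorname{Re}\,\mathbb E_a\left[B_1+\tfrac12g(a)B_d\right].$$
The form $\mathbb E_aB_1$ is a sum of $d$ forms. The $j$-th involves only $y_j$ and the $x_i$ with $i\ne j$, so it has complex rank at most $m^{d-1}$. Since the supports of the $\xi_b$ are disjoint,
$$\mathbb E_a[g(a)B_d]=\beta^dm^{-L}\sum_{\pi\in S_L}(\xi_{\pi(1)}\circ\dots\circ\xi_{\pi(L)})\cdot(y_1\circ\dots\circ y_d).$$
This has complex rank at most $L!$. By Lemma 2, $\operatorname{rank}(\mathcal X)\le(d+1)(dm^{d-1}+L!)\le Cs^{d-1}$.

The last display also shows that the entries of $\mathcal X$ include, up to one common nonzero factor, all $s^L$ products $\prod_b\xi_b(i_b)$ with $i_b\in\operatorname{supp}\xi_b$. These are linearly independent over $\mathbb Q$. Therefore $k\ge4^{-d}(s^{d-1})^d$. Taking the largest $s$ with $Cs^{d-1}\le r$ proves the bound. If there is no such $s$, it follows from $k_{d,1}(r)\ge1$. ∎

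### A.3 Proof of Theorem 2

By Lemma 1, we may take $n=2s$ and $Q_j=I$.

**Rank.** Let $f=(1,-\mathrm i)/2$, so that $\phi_t=e^{\mathrm it}f+e^{-\mathrm it}\bar f$. Then
$$\phi_t^{\circ d}=\sum_{h=0}^de^{\mathrm it(d-2h)}\mathcal S_h,$$
where $\mathcal S_h$ is the coefficient of $y^h$ in $(f+y\bar f)^{\circ d}$. By interpolation, $\mathcal S_h$ has complex rank at most $d+1$. With $v(y)=(1,y,\dots,y^{s-1})$, the usual Fourier decomposition of a convolution gives
$$\mathcal C(z):=\sum_tz^t\,e_{t_1}\circ\dots\circ e_{t_d}=\frac1s\sum_{\omega^s=1}v(\omega z)\circ v(\omega z^s)\circ\dots\circ v(\omega z^{s^{d-2}})\circ v(\omega).$$
Now $\mathcal X_\epsilon$ is the sum over $h$ of the modewise Kronecker products of $\mathcal C(\epsilon e^{\mathrm i(d-2h)})$ and $\mathcal S_h$. Its complex rank is at most $(d+1)^2s$, and Lemma 2 gives the claimed real rank.

**Optimality.** The nonzero rank-one tensors form a smooth cone. Its tangent space $T_t$ at $\mathcal U_t$ is spanned by the tensors obtained from $\mathcal U_t$ by replacing one factor with an arbitrary vector.

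**Lemma 3.** The spaces $T_0,\dots,T_{N-1}$ are linearly independent, and $\mathcal U_l\perp T_t$ whenever $l\ne t$.

Suppose the theorem fails along a sequence $\epsilon\to0$. For each such $\epsilon$, take an optimal decomposition $(\mathcal V_i)_{i\ge0}$ different from (1), padded with zeros. We show by induction on $l=0,\dots,N$ that, after reordering,
$$\mathcal V_t=\epsilon^t(\mathcal U_t+o(1))\qquad(t<l).\tag{7}$$
The case $l=0$ is empty. Assume (7) for some $l$, and define
$$\mathcal H_t=\mathcal V_t-\epsilon^t\mathcal U_t,\qquad\eta=\sum_{t<l}\|\mathcal H_t\|,\qquad\kappa^p=\sum_{i\ge l}\|\mathcal V_i\|^p.$$
Put $w=\epsilon^l$ if $l<N$, and $w=0$ if $l=N$. Both decompositions sum to $\mathcal X_\epsilon$, so
$$\sum_{t<l}\mathcal H_t+\sum_{i\ge l}\mathcal V_i=\sum_{l\le t<N}\epsilon^t\mathcal U_t.\tag{8}$$

By (7) and smoothness, $\mathcal H_t$ is within $o(\|\mathcal H_t\|)$ of $T_t$. The spaces $T_t$ do not depend on $\epsilon$, so Lemma 3 gives $\eta=O(\|\sum_{t<l}\mathcal H_t\|)$. Since $\sum_{i\ge l}\|\mathcal V_i\|\le\kappa$, equation (8) gives
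$$\eta=O(\kappa+w).$$
For $t<l$, we use $p<1$ to obtain
$$\left|\epsilon^{tp}-\|\mathcal V_t\|^p\right|=O\!\left(\epsilon^{t(p-1)}\|\mathcal H_t\|\right)=O\!\left((\|\mathcal H_t\|/\epsilon^t)^{1-p}\,\|\mathcal H_t\|^p\right)=o(\eta^p).$$
Comparing the cost of $(\mathcal V_i)$ with that of (1) now gives $\kappa^p\le w^p+o(\kappa^p+w^p)$. Hence
$$\kappa\le(1+o(1))w,\qquad\eta=O(w).\tag{9}$$

Suppose $l<N$. Take the inner product of (8) with $\mathcal U_l$. By Lemma 3 the first sum contributes $o(\eta)$, so
$$\sum_{i\ge l}\langle\mathcal V_i,\mathcal U_l\rangle=(1+o(1))w.$$
Let $\mathcal V_l$ be the largest remaining term. Then
$$(1-o(1))w\le\sum_{i\ge l}\|\mathcal V_i\|\le\|\mathcal V_l\|^{1-p}\kappa^p.$$
Together with (9), this gives $\|\mathcal V_l\|=(1+o(1))w$ and
$$\sum_{i>l}\|\mathcal V_i\|\le(\kappa^p-\|\mathcal V_l\|^p)^{1/p}=o(w).$$
Thus $\langle\mathcal V_l,\mathcal U_l\rangle=(1+o(1))w$ as well, and so $\mathcal V_l=w(\mathcal U_l+o(1))$. This completes the induction.

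At $l=N$, (9) says that $\kappa=\eta=0$ for all small $\epsilon$. The two decompositions then coincide, a contradiction. ∎

### A.4 Proof of Theorem 3

**Lower bounds.** Take $s=\lfloor r/(d+1)^3\rfloor\ge2$ and $\mathcal X^*=\mathcal X_\epsilon$. The tensors $a_t=u_t^{(1)}\circ\dots\circ u_t^{(d-1)}$ are orthonormal. For $\mathcal H=\sum_ta_t\circ\delta_t$, we have the $N$-term decomposition
$$\mathcal X^*+h\mathcal H=\sum_ta_t\circ(\epsilon^tu_t^{(d)}+h\delta_t).$$
The derivative of its cost at $h=0$ is
$$p\sum_t\langle u_t^{(d)},\delta_t\rangle\,(\epsilon^{p-1})^t.\tag{10}$$
If some $\langle u_t^{(d)},\delta_t\rangle$ is nonzero, then (10) is a nonzero polynomial in $\epsilon^{p-1}$, so it does not vanish for small $\epsilon$. By Theorem 2, $R_N(\mathcal X^*+h\mathcal H)<\|\mathcal X^*\|_{S_p}^p$ for a suitable $h$.

For (b), fix $Q_1,\dots,Q_{d-1}$. The tensors $\mathcal H$ form a space of dimension $Nn>m$, so some nonzero $\mathcal H$ lies in $\ker\mathcal A$. Choose $Q_d$ so that some $\langle u_t^{(d)},\delta_t\rangle\ne0$, and then choose $\epsilon$ small.

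For (a), start from an isometry whose columns are the normalized indicators of $2s$ disjoint sets of size $\lfloor n/(2s)\rfloor$. Its range has coherence at most $2$. Apply a generic rotation close to the identity, and use the result for every $Q_j$. The coherence is then at most $3$, and no $u_t^{(d)}$ has a zero coordinate.

Any $d-1$ digits determine $t$, so the $j$-th mode subspace of $\mathcal X^*$ is spanned by the $u_t^{(j)}$. It is the whole range of $Q_j$, because each digit value occurs with at least two nonparallel vectors $\phi_t$.

If $|\Omega|<Nn$, some slice $\{i_d=b\}$ contains fewer than $N$ observed entries. Hence there is a nonzero $v\in\mathbb R^N$, independent of $\epsilon$, such that $\mathcal H=\sum_tv_ta_t\circ e_b$ vanishes on $\Omega$. The coefficients in (10) are $v_tu_t^{(d)}(b)$, which are not all zero. There are finitely many sets $\Omega$, so one small $\epsilon$ works for all of them.

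**Upper bound.** We use two more lemmas.

**Lemma 4.** Let $0<p<1$, $\operatorname{rank}(\mathcal X^*)\le r$, and $K=r^{d-1}$. If $\|\mathcal X^*+\Delta\|_{S_p}\le\|\mathcal X^*\|_{S_p}$, then $\Delta=\mathcal Z+\mathcal Z'$ with
$$\operatorname{rank}(\mathcal Z)\le CK,\qquad\|\mathcal Z\|\le C\|\Delta\|,\qquad\|\mathcal Z'\|_*\le C\sqrt K\,\|\Delta\|.$$

**Lemma 5.** Let $W_\ell$ be the supremum of $\langle\mathcal G,\mathcal Z\rangle$ over unit tensors of rank at most $\ell$. Then $\mathbb EW_\ell\le C\sqrt{\ell n}$. With probability at least $1-e^{-n}$, $W_\ell\le C\sqrt{\ell n}$ for all $\ell\ge1$.

Every $\Delta$ in Lemma 4 satisfies
$$\langle\mathcal G,\Delta\rangle\le C\left(W_{\lceil CK\rceil}+\sqrt K\,W_1\right)\|\Delta\|.\tag{11}$$
Let $S$ be the set of directions $\Delta/\|\Delta\|$ of all such nonzero $\Delta$, over all $\mathcal X^*$ of rank at most $r$. By (11), its Gaussian width $w(S)=\mathbb E\sup_{\mathcal Z\in S}\langle\mathcal G,\mathcal Z\rangle$ is at most $C\sqrt{Kn}$.

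The theorem of Gordon (1988), with Gaussian concentration, states that $\inf_{\mathcal Z\in S}\|\mathcal A(\mathcal Z)\|\ge\sqrt{m-1}-w(S)-\tau$ with probability at least $1-e^{-\tau^2/2}$. Taking $\tau=\sqrt{2n}$ proves (c). ∎

### A.5 Proof of Theorem 4

Write $\Delta=\hat{\mathcal X}-\mathcal X^*$, and work on the event of Lemma 5.

**Part (a).** Since $\mathcal X^*$ is feasible,
$$\|\Delta\|^2\le2\sigma\langle\mathcal G,\Delta\rangle.\tag{12}$$
If $k\le\frac{2-p}{2-2p}r^{d-1}$, apply Lemma 5 with $\operatorname{rank}(\Delta)\le2k$. Otherwise Theorem 1 gives
$$\|\hat{\mathcal X}\|_{S_p}^p\le R_k(\hat{\mathcal X})\le R_k(\mathcal X^*)=\|\mathcal X^*\|_{S_p}^p,$$
and (11) applies. In both cases (12) gives the claim.

**Part (b).** We may replace $k$ by $\min\{k,n^d\}$. Take $\mathcal X^*=\mathcal X_\epsilon$ from Theorem 2, with
$$s=\min\left\{\lfloor r/(d+1)^3\rfloor,\ \lfloor k^{1/(d-1)}\rfloor\right\}.$$
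Then $c\min\{k,r^{d-1}\}\le N\le k$ and $R_k(\mathcal X^*)=\|\mathcal X^*\|_{S_p}^p$.

Let $k'=\min\{k,n^{d-1}\}\ge N$. Extend the tensors $a_t$ of Section A.4 to $k'$ linearly independent rank-one tensors of order $d-1$. Define
$$V=\bigoplus_{t<k'}a_t\circ\mathbb R^n,\qquad U=\bigoplus_{t<N}a_t\circ(u_t^{(d)})^\perp,$$
and let $P_V,P_U$ be the orthogonal projections onto these spaces. By the chi-squared lower tail, outside an event of probability $2e^{-cn}$,
$$\|P_V\mathcal G\|^2\ge k'n/2,\qquad\|P_U\mathcal G\|^2\ge N(n-1)/2.$$

Fix such a $\mathcal G$. Take any sequence $\sigma\to0$ and width-$k$ solutions along which $\|\Delta\|/\sigma$ has a finite limit. Then $\hat{\mathcal X}\to\mathcal X^*$. After passing to a subsequence, $R_k(\hat{\mathcal X})\to\rho\in[0,\infty]$.

*Case 1: $\rho>R_k(\mathcal X^*)$.* The tensor $\mathcal X^*+\sigma P_V\mathcal G$ has a decomposition with $k'$ terms whose cost tends to $R_k(\mathcal X^*)$. For small $\sigma$ it is therefore a competitor in Definition 3, and
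$$\|\sigma\mathcal G-\Delta\|^2\le\sigma^2\left(\|\mathcal G\|^2-\|P_V\mathcal G\|^2\right).$$
Since $\operatorname{rank}(\Delta)\le\min\{2k,n^{d-1}\}\le2k'$, it follows that
$$\sigma k'n/2\le2\langle\mathcal G,\Delta\rangle\le C\sqrt{k'n}\,\|\Delta\|.$$
Hence $\|\Delta\|^2\ge c\sigma^2k'n\ge c\sigma^2Nn$.

*Case 2: $\rho\le R_k(\mathcal X^*)$.* Take $k$-term decompositions attaining $R_k(\hat{\mathcal X})$. Their terms are bounded, so a subsequence converges to an optimal decomposition of $\mathcal X^*$. By Theorem 2, $N$ of the terms can be written as $\hat a_t\circ\hat x_t$ with $\hat a_t\to a_t$ and $\hat x_t\to\epsilon^tu_t^{(d)}$.

Moving $\hat x_t$ on the sphere of radius $\|\hat x_t\|$ leaves the cost unchanged. By Definition 3, the derivative of the squared residual along any such motion is zero. Thus $\sigma\mathcal G-\Delta$ is orthogonal to $\hat U=\sum_{t<N}\hat a_t\circ\hat x_t^\perp$.

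The $a_t$ are linearly independent, so $P_{\hat U}\to P_U$. Consequently,
$$\frac{\|\Delta\|^2}{\sigma^2}\ge\frac{\|P_{\hat U}\Delta\|^2}{\sigma^2}=\|P_{\hat U}\mathcal G\|^2\longrightarrow\|P_U\mathcal G\|^2\ge\frac{N(n-1)}2.$$

**Part (c).** Along any sequence for which the ratio in (c) is bounded, $\hat{\mathcal X}\to\mathcal X^*$. Since $R_\infty$ is continuous, only Case 2 occurs. The residual is now $\sigma\mathcal G-\Delta-\Delta'$, where $\Delta'=\hat{\mathcal E}-\mathcal E^*$. The same argument bounds $\|\Delta+\Delta'\|^2$ from below, and $\|\Delta\|^2+\|\Delta'\|^2\ge\|\Delta+\Delta'\|^2/2$. ∎

### A.6 Proof of Corollary 1

By (12) and Lemma 5, $\|\Delta\|^2\le C\sigma^2n(\operatorname{rank}\hat{\mathcal X}+r)$. Compare this with Theorem 4(b). ∎

## B Proof of the lemmas

### B.1 Proof of Lemma 1

Applying $P$ to each term of a decomposition gives another decomposition of $\mathcal X$. It strictly reduces the norm of every term not fixed by $P$. We may therefore restrict attention to terms in the range of $P$.

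Suppose the nonzero terms satisfy $\sum_iv_i\mathcal V_i=0$ with $v\ne0$. The terms $(1+hv_i)\mathcal V_i$ also sum to $\mathcal X$. Their cost is concave and nonnegative on the closed interval where all $1+hv_i\ge0$, and this interval is not all of $\mathbb R$. The minimum is thus attained at a finite endpoint, where a term vanishes. Repeating this step leaves at most $\operatorname{rank}P$ terms without increasing the cost. Among decompositions of that length, the minimum exists by compactness. ∎

### B.2 Proof of Lemma 2

For real vectors $x_j,y_j$, the tensor $(x_1+zy_1)\circ\dots\circ(x_d+zy_d)$ is a polynomial of degree at most $d$ in $z$. Its value at $z=\mathrm i$ is a complex linear combination of its values at $d+1$ real points. Take real parts. ∎

### B.3 Proof of Lemma 3

Split the tensor space into orthogonal blocks $(\mathbb R^2)^{\otimes d}$ indexed by $\nu\in\mathbb Z_s^d$. The tensor $\mathcal U_t$ lies in the block of the word $(t_1,\dots,t_d)$. The space $T_t$ is supported on blocks within Hamming distance one of that word. Distinct words with sum zero differ in at least two places, so $\mathcal U_l\perp T_t$ for $l\ne t$.

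Suppose $\sum_t\mathcal H_t=0$ with $\mathcal H_t\in T_t$. We show that every $\mathcal H_t$ vanishes on every block $\nu$. If $\nu$ has sum zero, only one $\mathcal H_t$ can contribute to it, and there is nothing more to prove.

Otherwise exactly $d$ distinct indices $t(1),\dots,t(d)$ can contribute, where the word of $t(j)$ differs from $\nu$ in place $j$. The contribution of $t(j)$ has some factor $\delta_j\in\mathbb R^2$ in mode $j$ and the factor $\phi_{t(j)}$ in all other modes.

Fix $j$. Since $d\ge3$, there is a permutation $\theta$ of $[d]\setminus\{j\}$ without fixed points. For each $i\ne j$, contract mode $\theta(i)$ with a unit vector orthogonal to $\phi_{t(i)}$. This annihilates the contribution of each $t(i)$ with $i\ne j$ and leaves
$$\delta_j\prod_{i\ne j}\sin\big(t(j)-t(i)\big)=0.$$
The sine of a nonzero integer is nonzero, so $\delta_j=0$. ∎

### B.4 Proof of Lemma 4

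We first prove a stable version of the upper bound in Theorem 1(a).

**Lemma 6.** Let $0<p<1$, and let $\mathcal Y=\sum_ia_i\circ x_i$, where the $a_i$ are unit rank-one tensors spanning at most $K$ dimensions. There is a set $J$ containing all but at most $CK$ of the indices such that, with a constant $c\in(0,1)$,
$$\|\mathcal Y\|_{S_p}^p\le\sum_{i\notin J}\|x_i\|^p+(1-c)\sum_{i\in J}\|x_i\|^p.$$

*Proof.* Zero terms can be placed in $J$, so assume there are none and use the notation of Section A.1. For a small $\eta>0$, let
$$J=\{i:\Pi_{ii}\le\eta\},\qquad\tau=\sum_{i\in J}w_i^p.$$
At most $K/\eta$ indices lie outside $J$. Let $\xi_i$ be independent random signs for $i\in J$, and zero otherwise. Define
$$g_i=\sum_l\Pi_{il}\xi_ly_l,\qquad y_i'=(1+\xi_i)y_i-g_i.$$
Each coordinate of $(y_i'-y_i)_i$ lies in $\ker\Pi$, so $\mathcal Y=\sum_ib_i\circ y_i'$. Moreover,
$$\mathbb Eg_i=0,\qquad\sum_i\mathbb E\|g_i\|^2=\sum_{l\in J}\Pi_{ll}w_l^p\le\eta\tau.$$

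For $i\notin J$, inequality (3) gives $\mathbb E\|b_i\circ y_i'\|^p\le w_i^p+\mathbb E\|g_i\|^2$. For $i\in J$, subadditivity of the $p$-th power and Jensen's inequality give
$$\mathbb E\|b_i\circ y_i'\|^p\le2^{p-1}w_i^p+(w_i^p)^{1-p/2}\left(\mathbb E\|g_i\|^2\right)^{p/2}.$$
By Hölder's inequality, the expected total cost is at most
$$\sum_{i\notin J}w_i^p+\left(2^{p-1}+\eta^{p/2}+\eta\right)\tau.$$
Since $p<1$, the coefficient of $\tau$ is below one for a sufficiently small $\eta=\eta(p)$. ∎

We now prove Lemma 4. Let $P$ be the projection of Lemma 1 for $\mathcal X^*$. Let $(\mathcal V_i)$ be an optimal decomposition of $\mathcal X^*+\Delta$, and put $w_i=\|\mathcal V_i\|$ and $\delta=\|\Delta\|$.

Expand $P\Delta$ in orthonormal bases of the first $d-1$ mode subspaces. This gives at most $K$ orthogonal rank-one terms, so $\|P\Delta\|_{S_p}^p\le K^{1-p/2}\delta^p$. Apply Lemma 6 to the terms $P\mathcal V_i$, whose norms are at most $w_i$. Then
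$$\sum_iw_i^p\le\|\mathcal X^*\|_{S_p}^p\le\|P(\mathcal X^*+\Delta)\|_{S_p}^p+\|P\Delta\|_{S_p}^p\le\sum_iw_i^p-c\sum_{i\in J}w_i^p+K^{1-p/2}\delta^p.$$
Hence $\sum_{i\in J}w_i^p\le CK^{1-p/2}\delta^p$.

Remove the $K$ largest terms from $J$, or all of them if there are fewer, and call the remaining set $J'$. For $i\in J'$ we have $w_i\le C\delta/\sqrt K$. Therefore
$$M:=\sum_{i\in J'}w_i\le(C\delta/\sqrt K)^{1-p}\sum_{i\in J}w_i^p\le C\sqrt K\,\delta.$$

Let $\mathcal S=\sum_{i\in J'}\mathcal V_i$. We approximate it by Maurey's sampling argument (Pisier, 1981). Let $\mathcal S'$ be the average of $K$ independent random tensors, each equal to $M\mathcal V_i/w_i$ with probability $w_i/M$ for $i\in J'$. If $M=0$, set $\mathcal S'=0$. Then $\mathbb E\|\mathcal S-\mathcal S'\|^2\le M^2/K$.

For some outcome, $\mathcal Z'=\mathcal S-\mathcal S'$ thus satisfies $\|\mathcal Z'\|\le C\delta$ and $\|\mathcal Z'\|_*\le2M$. Finally,
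$$\mathcal Z=\Delta-\mathcal Z'=\sum_{i\notin J'}\mathcal V_i+\mathcal S'-\mathcal X^*$$
has rank at most $CK$ and norm at most $C\delta$. ∎

### B.5 Proof of Lemma 5

We use a standard VC argument. Consider the halfspaces $\{\mathcal G:\langle\mathcal G,\mathcal Z\rangle>0\}$ with $\operatorname{rank}(\mathcal Z)\le\ell$. Membership of a fixed point is decided by the sign of a polynomial of degree $d$ in the $D=d\ell n$ factor entries.

By Warren's theorem, in the form given by Goldberg & Jerrum (1995), $m\ge D$ such polynomials have at most $(8edm/D)^D$ sign patterns. The halfspaces therefore have VC dimension $v\le C\ell n$.

By Haussler (1995), a $\delta$-separated subfamily of a class of VC dimension $v$, in $L_1$ of any probability measure, has at most $e(v+1)(2e/\delta)^v$ members. Under the Gaussian measure, the distance between the halfspaces of unit tensors $\mathcal Z,\mathcal Z'$ is their angle divided by $\pi$, which is at least $\|\mathcal Z-\mathcal Z'\|/\pi$.

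The unit tensors of rank at most $\ell$ thus have metric entropy at most $C\ell n\log(C/\delta)$ at scale $\delta\le2$. Dudley's entropy integral gives $\mathbb EW_\ell\le C\sqrt{\ell n}$.

Since $W_\ell$ is $1$-Lipschitz in $\mathcal G$, it exceeds its mean by $2\sqrt{\ell n}$ with probability at most $e^{-2\ell n}$. Summing over $\ell\ge1$ completes the proof. ∎
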